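# Finding the Top of a Hidden Permutation from a Constant Number of Average-Precision (AP) Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract**

The AP model of De Stefani, Epasto, Upfal and Vandin describes rankings that are reliable near the top and noisy further down. We ask whether a fixed number $T$ of such rankings reveals the top of the hidden permutation, however long the noisy tail is. For $n$ items and dispersion $\beta=2\theta/n$ we prove a sharp threshold. A shortlist of length independent of $n$ can contain the best item with any prescribed confidence if and only if
$$T>\frac{e^\theta-1}{e^\theta-1-\theta}.$$
At equality the list must have logarithmic length, and below it polynomial length. We determine the optimal length for the top $k$ items, for every $k$, up to constant factors. Above the threshold we give a near-linear-time algorithm with the optimal miss rate, and show that averaging the ranks loses a factor $T$ in the error exponent. Finally, we compute the exact limit of the best possible precision at $k$ for $1\ll k\ll n$.

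## 1 Introduction

Rank aggregation is often applied to a few very long lists, such as the outputs of several search engines or the replicates of a gene expression study. The whole order cannot be learned from such data. The aim is a short list that contains the best items.

In the Mallows model (1957), a permutation $\sigma$ has probability proportional to $\exp(-\beta d_K(\pi,\sigma))$, where $\pi$ is a hidden center and $d_K$ is Kendall's tau distance. De Stefani et al. (2016) replaced $d_K$ by a distance derived from the AP correlation (Yilmaz, Aslam, and Robertson 2008), which charges more for inversions near the top. The natural scale for their model $\mathcal M_{AP}(\beta,\pi)$ is $\beta=2\theta/n$ with $\theta$ fixed. At this scale, the law of the relative order of the best $k$ items does not depend on $n$.

A reliable relative order does not make the best items easy to find. As $n$ grows, inferior items are inserted in front of them, and the best item sinks to a position of polynomial order in every sample. We ask how many samples are needed to pick it out again. The answer depends on two positive exponents,
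$$\alpha=1-\frac{\theta}{e^\theta-1},\qquad \lambda=\theta-\alpha .$$

Our contributions are the following.

- We show that, for $1\ll i\ll n$, the $i$-th best item appears at position about $(iW)^\alpha n^{1-\alpha}$, for an explicit random variable $W$. We also give tail bounds for all $i$ and $n$.
- We determine the length of the shortest list that captures a fixed fraction of the best $k$ items. It is $\Theta(k)$ if $T\alpha>1$, $\Theta(k\ln(en/k))$ if $T\alpha=1$, and $\Theta(k^{T\alpha}n^{1-T\alpha})$ if $T\alpha<1$.
- For $T\alpha>1$, we show that an optimal list of length $K$ misses a fraction $\Theta((k/K)^{T\lambda})$ of the best $k$ items. A discounted product of ranks attains this rate. The average rank misses a fraction $\Theta((k/K)^{\lambda})$.
- We give a formula for the limit of the optimal precision at $k$. Just above the threshold it equals $\Delta\ln(1/\Delta)+O(\Delta)$, where $\Delta=T\alpha-1$.

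For example, let $\beta=2/n$. A list that contains the best item with probability $0.99$ needs about $n^{0.58}$ entries with one sample, about $n^{0.16}$ with two, and $O(1)$ with three. In the Mallows model with the same $\beta$, it needs $\Omega(n)$ entries for every fixed $T$.

The lower bounds hold for all algorithms. They rely on a special feature of the AP distance: moving one item of the center changes the weight of every item that it passes. These changes add up to a harmonic sum, so likelihood ratios obey power laws.

Section 2 discusses earlier work and Section 3 recalls the model. Section 4 describes a single sample, Section 5 presents the algorithms and lower bounds, and Section 6 concludes. All proofs are in the appendices.

## 2 Related Work

The closest work is that of De Stefani et al. (2016). They define the model, give the generative process that we use, and study a rank-based and a comparison-based algorithm for recovering the entire center. They measure precision at 10 experimentally. We know of no earlier analysis of what a fixed number of AP samples reveals about the top.

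For the Mallows model, reconstruction was studied by Braverman and Mossel (2009), Caragiannis, Procaccia, and Shah (2013), and Chierichetti et al. (2014). Fotakis, Kalavasis, and Stavropoulos (2021) bound the number of samples needed to recover the top $k$ items. Their bound is polynomial in $n$ when $\beta=\Theta(1/n)$. Procaccia, Reddi, and Shah (2012) study the selection of a set that contains the best item, and show that simple scoring rules are optimal in the limit of high noise. The AP model is a generalized Mallows model in the sense of Fligner and Verducci (1986), but these results concern equal weights.

Our question is modeled on root finding in growing random trees. There, Bubeck, Devroye, and Lugosi (2017) showed that the first vertex has confidence sets of bounded size. The generative process of the AP model is also a growth process, with the best item as its root.

Scaling limits of Mallows permutations go back to Starr (2009). Kenyon et al. (2020) describe limits of insertion processes by a differential equation, and our function $\Phi$ integrates an equation of that kind. We need it for items of rank $o(n)$, which such limits do not see.

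The rank product was introduced for gene expression data by Breitling et al. (2004). Bedő and Ong (2016) showed that the geometric mean of ranks maximizes a multivariate Spearman correlation. Our algorithm modifies this statistic by discounting the worst rank.

## 3 The AP model

For $\pi\in S_n$, let $\pi_i$ be the item in position $i$, let $\pi(v)$ be the position of item $v$, and let $\pi[k]=\{\pi_1,\dots,\pi_k\}$. Given $\sigma\in S_n$, let $r_l$ count the items of $\pi[l-1]$ that $\sigma$ ranks after $\pi_l$. Put $\xi_1=0$ and $\xi_l=r_l/(l-1)$ for $l\ge2$. The AP distance is $d_{AP}(\pi,\sigma)=\frac n2\sum_l\xi_l$.

**Definition 1** (AP model; De Stefani et al. 2016). *For $\beta=2\theta/n$ with $\theta>0$, the distribution $\mathcal M_{AP}(\beta,\pi)$ is*
$$\Pr\nolimits_\pi(\sigma)=Z^{-1}\exp\Big(-\theta\sum_{l=1}^n\xi_l\Big).$$

Let $P_l=l-r_l$ be the rank that $\sigma$ gives to $\pi_l$ within $\pi[l]$. The map $\sigma\mapsto(P_1,\dots,P_n)$ is a bijection onto $[1]\times\dots\times[n]$. Hence $Z$ does not depend on $\pi$, the $P_l$ are independent, and $\Pr(P_l=p)\propto e^{\theta p/(l-1)}$ for $l\geq 2$. The generative process inserts $\pi_l$ at position $P_l$, for $l=1,\dots,n$.

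As $l\to\infty$, the ratio $P_l/l$ converges in law to a variable $U$ with distribution function
$$F(u)=\frac{e^{\theta u}-1}{e^\theta-1},\qquad 0\le u\le 1.$$
Put $\gamma=F'(0)=1-\alpha$. Then $F'(u)=\gamma e^{\theta u}=\gamma+\theta F(u)$ and $F'(1)=1+\lambda$. Strict convexity of $F$ gives $0<\alpha<1$ and $\lambda>0$.

We do not use the swap bound in Theorem 6 of De Stefani et al., which cannot hold as stated. It would bound every swap probability by $e^{-\theta}$. But $\pi_l$ and $\pi_{l+1}$ are swapped with probability $\Pr(P_{l+1}\le P_l)$, which tends to $1/2$.

Throughout, $\theta$ and $T$ are fixed. The positive constants $c,C$, and those in asymptotic notation, may depend on the fixed parameters. They never depend on $n$, on positions, or on list lengths.

## 4 Positions of Items in $\mathcal M_{AP}(\beta,\pi)$

The *rescaled rank* of item $v$ in a sample $\sigma$ is
$$A(v)=n\,(\sigma(v)/n)^{1/\alpha}.$$
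Thus $A(v)\le a$ if and only if $\sigma(v)\le a^\alpha n^\gamma$. The rescaled rank is typically within a constant factor of the true rank.

**Theorem 1.** *Let $\sigma\sim\mathcal M_{AP}(2\theta/n,\pi)$.*

*(a) For every $J\subseteq[n]$ and all positive numbers $(w_j)_{j\in J}$,*
$$\Pr\big(A(\pi_j)\le jw_j\text{ for all }j\in J\big)\le\prod_{j\in J}Cw_j^\alpha .$$

*(b) For every $i$ and $w>0$, $\ \Pr(A(\pi_i)>iw)\le Cw^{-\lambda}$.*

To describe the limiting error, let $\Phi:(0,1)\to(0,\infty)$ be the increasing bijection defined by
$$\frac{\Phi'(u)}{\Phi(u)}=\frac1{u-F(u)},\qquad \Phi(u)\sim u^{1/\alpha}\ \text{ as }u\to0 .$$
Put $G=\Phi^{-1}$ and $W=\Phi(U)$. For $x>0$, the variable $xW$ has density
$$f_x(a)=\frac{\gamma e^{\theta u}\,(u-F(u))}{a},\qquad\text{where } u=G(a/x).\tag{1}$$

**Theorem 2.** *If $i\to\infty$ and $i/n\to0$, then $A(\pi_i)/i-\Phi(P_i/(i+1))\to0$ in probability. In particular, $A(\pi_i)/i$ converges in law to $W$.*

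The exponents of Theorem 1 also govern the information carried by the whole permutation.

**Lemma 1.** *Let $i<j$, obtain $\pi'$ from $\pi$ by moving $\pi_j$ up to position $i$, and let $\ell(\sigma)=\Pr_{\pi'}(\sigma)/\Pr_\pi(\sigma)$. For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that*
$$C_\varepsilon^{-1}(i/j)^{\lambda}\le\ell(\sigma)\le C_\varepsilon(j/i)^{\alpha}$$
*with probability at least $1-\varepsilon$, both under $\Pr_\pi$ and under $\Pr_{\pi'}$.*

## 5 Finding the Top of the Center Permutation

**Problem 1** (Shortlisting in the AP model). Given independent samples $\sigma^1,\dots,\sigma^T$ from $\mathcal M_{AP}(2\theta/n,\pi)$, output a set $\mathcal L$ of at most $K$ items that maximizes the *recall* $E|\mathcal L\cap\pi[k]|/k$.

Let $\mathrm{Rec}(n,k,K)$ be the largest recall that a randomized algorithm knowing $\theta$ can guarantee for every $\pi$. The *miss rate* is one minus the recall. For $k=1$, the recall is the probability of listing the best item. For $K=k$, it is the expected precision at $k$. All sorting algorithms below break ties uniformly at random.

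### 5.1 Rank-based algorithm and the threshold

The rank-based algorithm of De Stefani et al., which is the Borda count, sorts the items by $\sum_t\sigma^t(v)$. Call its output $\pi_{Rank}$.

**Theorem 3.** *Fix $\rho\in(0,1)$. For $1\le k\le n$, the least $K$ with $\mathrm{Rec}(n,k,K)\ge\rho$ is*
$$\begin{cases}\Theta(k)&\text{if }T\alpha>1,\\ \Theta\big(k\ln(en/k)\big)&\text{if }T\alpha=1,\\ \Theta\big(k^{T\alpha}n^{1-T\alpha}\big)&\text{if }T\alpha<1.\end{cases}$$
*In each case, a prefix of $\pi_{Rank}$ attains the bound.*

**Corollary 1.** *For any confidence level in $(0,1)$, the best item has a confidence set of size bounded in $n$ if and only if $T>1/\alpha$.*

| $\theta=\beta n/2$ | 0.1 | 0.5 | $\ln 2$ | 1 | 2 |
|---|---|---|---|---|---|
| $1/\alpha$ | 20.34 | 4.36 | 3.26 | 2.39 | 1.46 |
| Samples needed | 21 | 5 | 4 | 3 | 2 |

Table 1: The exact number of samples needed for a bounded shortlist.

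There is no such threshold for Kendall's tau at the same $\beta$. Moving one item changes $d_K$ by less than $n$, and so changes the likelihood of $T$ samples by a factor of at most $e^{2\theta T}$. By the symmetrization in Appendix D, no algorithm can then guarantee recall above $e^{2\theta T}K/n$.

### 5.2 Product-based algorithm for $T\alpha>1$

One bad sample can ruin the average rank of an item. To avoid this, fix $\eta\in(0,1]$ with $(T-\eta)\alpha>1$, and let $\pi_{Prod}$ sort the items in increasing order of
$$\frac{\prod_{t=1}^T\sigma^t(v)}{\big(\max_t\sigma^t(v)\big)^{\eta}}.$$
This takes $O(Tn+n\log n)$ arithmetic operations. If $(T-1)\alpha>1$ we may take $\eta=1$, which discards each item's worst rank and multiplies the others.

**Theorem 4.** *Let $T\alpha>1$. There is $c_0>0$ such that, for $1\le k\le K\le c_0n$:*

*(a) the first $K$ items of $\pi_{Prod}$ have miss rate $O((k/K)^{T\lambda})$;*

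*(b) $1-\mathrm{Rec}(n,k,K)=\Omega((k/K)^{T\lambda})$;*

*(c) the first $K$ items of $\pi_{Rank}$ have miss rate $\Theta((k/K)^{\lambda})$.*

Thus, for small $\varepsilon$ and sufficiently large $n$, the smallest set that contains the best item with probability $1-\varepsilon$ has size $\Theta(\varepsilon^{-1/(T\lambda)})$. The rank-based algorithm needs the $T$-th power of this size.

### 5.3 The limiting precision at $k$

For $\mathbf a\in(0,\infty)^T$, write $f_x(\mathbf a)=\prod_tf_x(a_t)$ and define
$$H_1(\mathbf a)=\int_0^1f_x(\mathbf a)\,dx,\qquad H_\infty(\mathbf a)=\int_0^\infty f_x(\mathbf a)\,dx .$$
These are the limiting intensities of the vectors of rescaled ranks, in units of $k$, for the best $k$ items and for all items. Let
$$\mathcal R(\zeta)=\sup\Big\{\int\chi H_1\ :\ \int\chi H_\infty\le\zeta\Big\},$$
where $\chi:(0,\infty)^T\to[0,1]$ is measurable. This is a Neyman–Pearson problem, solved by thresholding $H_1/H_\infty$.

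**Theorem 5.** *Let $k\to\infty$, $k/n\to0$ and $K/k\to\zeta\in(0,\infty)$. If $T\alpha\le1$, then $\mathrm{Rec}(n,k,K)\to0$. If $T\alpha>1$, then $\mathrm{Rec}(n,k,K)\to\mathcal R(\zeta)>0$.*

The proof shows that the limit is approached by rules that score each item using only its own $T$ positions. Nothing else in the samples improves the limiting recall.

**Corollary 2.** *Fix $T\ge2$, and let $\theta$ decrease so that $\Delta=T\alpha-1\downarrow0$. The limiting optimal precision at $k$ satisfies*
$$\mathcal R(1)=\Delta\ln(1/\Delta)+O(\Delta).$$

## 6 Conclusion

The top of an AP ranking can be found behind an arbitrarily long tail exactly when $T\alpha>1$. Averaging the ranks reaches this threshold, and a discounted product of ranks also has the optimal miss rate.

Our constants are not uniform in $\theta$ and $T$, and it would be useful to understand the regime $\theta\to0$ with $T\theta$ fixed. We also do not know whether the maximum likelihood center reaches the threshold.

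## A Proof of Theorem 1

In all appendices $\pi$ is the identity, and $A_t(v)$ is the rescaled rank of $v$ in $\sigma^t$.

For an integer $0\le y\le j+1$, put $u=y/(j+1)$. Summing a geometric series shows that $\Pr(P_{j+1}\le y)$ equals $F(u)$ with $\theta$ replaced by $\theta(1+1/j)$. This replacement multiplies $F'$ by $1+O(1/j)$, uniformly on $[0,1]$. Hence
$$\Pr(P_{j+1}\le y)=F(u)\big(1+O(1/j)\big),\qquad \Pr(P_{j+1}>y)=(1-F(u))\big(1+O(1/j)\big).\tag{2}$$
In particular, $b_j:=\min_p\Pr(P_j=p)=\Pr(P_j=1)=\gamma/j+O(j^{-2})$. Also $b_j\le1/j$ and $\max_p\Pr(P_j=p)\le e^\theta/j$.

*Proof of Theorem 1(a).* Run the generative process backwards. Start with $n$ empty slots and, for $j=n,\dots,1$, put item $j$ in the $P_j$-th empty slot.

Reserve distinct slots $m_j$ for the items $j\in J$, and let $d_l=|J\cap[l-1]|$. For all reservations to be honored, each item $l\notin J$ must avoid $d_l$ specified empty slots. This has conditional probability at most $1-d_lb_l\le e^{-d_lb_l}$. Each item $l\in J$ must take one specified slot. This has conditional probability at most $e^\theta/l\le(e^{\theta+1}/l)e^{-d_lb_l}$, because $d_lb_l\le1$. Multiplying,
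$$\Pr(\sigma(j)=m_j\text{ for all }j\in J)\le\prod_{j\in J}\frac{e^{\theta+1}}{j}\exp\Big(-\sum_{l=j+1}^nb_l\Big)\le\prod_{j\in J}\frac{C}{j^\alpha n^\gamma}.$$
Now sum over $m_j\le(jw_j)^\alpha n^\gamma$. □

For an integer $0\le m\le n$, let $Y_j=Y_j(m)$ count the items of $[j]$ in the first $m$ positions of $\sigma$. Then
$$Y_n=m,\qquad Y_j=Y_{j+1}-\mathbf 1[P_{j+1}\le Y_{j+1}],\qquad \sigma(j)\le m\iff P_j\le Y_j.\tag{3}$$
Thus $Y_n,Y_{n-1},\dots$ is a Markov chain, and $Y_j$ is independent of $P_j$.

The function $u-F(u)$ is positive on $(0,1)$. It has simple zeros at $0$ and $1$, with slopes $\alpha$ and $-\lambda$. Therefore
$$\Phi(u)=u^{1/\alpha}(1-u)^{-1/\lambda}e^{\psi(u)},\qquad \psi'(u)=\frac1{u-F(u)}-\frac1{\alpha u}-\frac1{\lambda(1-u)},\tag{4}$$
where $\psi(0)=0$ and $\psi$ is smooth on the closed interval $[0,1]$.

Let $\kappa\in\{\alpha,-\lambda\}$, and put $p=\kappa/\alpha$ and $q=-\kappa/\lambda$. One of $p,q$ equals $1$ and the other is negative. Put $g_1(y)=y$, and $g_s(y)=\Gamma(y+1)/\Gamma(y+1-s)$ for $s<0$. In both cases $g_s(y-1)=(1-s/y)g_s(y)$ for $y\ge1$, and $g_s(y)\sim y^s$ as $y\to\infty$. For $s<0$ we also have $g_s(y)=\Theta((y+1)^s)$ for all $y\ge0$. Define a discrete version of $(j\Phi(y/j))^\kappa$ by
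$$V_j(y)=j^{\kappa-p-q}\,g_p(y)\,g_q(j-y)\,e^{\kappa\psi(y/j)}.$$

**Lemma 2.** *For both values of $\kappa$ and all $i\le n$, $\ E\,V_i(Y_i)\le e^{C/i}V_n(m)$.*

*Proof.* It suffices to show that $E[V_j(Y_j)\mid Y_{j+1}=y]\le(1+C/j^2)V_{j+1}(y)$. Put $z=j+1-y$, $u=y/(j+1)$ and $\phi=\Pr(P_{j+1}\le y)$.

Suppose first that $y,z\ge1$. The conditional expectation divided by $V_{j+1}(y)$ is
$$\Big(1+\frac1j\Big)^{p+q-\kappa}\Big[\phi\Big(1-\frac py\Big)e^{\kappa\psi(u-\frac{1-u}{j})-\kappa\psi(u)}+(1-\phi)\Big(1-\frac qz\Big)e^{\kappa\psi(u+\frac uj)-\kappa\psi(u)}\Big].$$
By (2), uniformly in $y$,
$$\frac\phi y=\frac{F(u)}{uj}+O(j^{-2}),\qquad\frac{1-\phi}z=\frac{1-F(u)}{(1-u)j}+O(j^{-2}).$$
Taylor expansion shows that the ratio is $1+D(u)/j+O(j^{-2})$, where
$$D(u)=p+q-\kappa-p\frac{F(u)}u-q\frac{1-F(u)}{1-u}+\kappa(u-F(u))\psi'(u).$$
By (4),
$$D(u)=\kappa(u-F(u))\Big[\frac1{\alpha u}+\frac1{\lambda(1-u)}+\psi'(u)\Big]-\kappa=0 .$$

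Now suppose $y=0$, so that $Y_j=0$. If $p=1$, both sides of the desired inequality vanish. If $p<0$, the same expansion holds with the positive term $-pF'(0)$ deleted from $D(0)=0$, which only lowers the ratio. The case $z=0$ is symmetric. □

*Proof of Theorem 1(b).* Put $a=iw$. Since $A\le n$, we may assume $a<n$. Take $m=\lfloor a^\alpha n^\gamma\rfloor$ and $\kappa=-\lambda$, so that $q=1$. Then
$$V_n(m)\le Cn^{-\lambda}\Big(\frac{m+1}n\Big)^{-\lambda/\alpha}\le Ca^{-\lambda},\qquad V_i(y)\ge c\,i^{-\lambda}\,\frac{i-y}{i}.$$
By (3) and Lemma 2,
$$\Pr(A(i)>a)=\Pr(P_i>Y_i)\le e^\theta\,\frac{E(i-Y_i)}{i}\le C(i/a)^\lambda.\qquad\square$$

## B Proof of Theorem 2

**Lemma 3.** *Suppose $i\to\infty$, $i/n\to0$ and $a/i\to w\in(0,\infty)$. Then $Y_i(\lfloor a^\alpha n^\gamma\rfloor)/i\to G(w)$ in probability.*

*Proof.* Put $m=\lfloor a^\alpha n^\gamma\rfloor$. Since $m\to\infty$ and $m/n\to0$, we have $V_n(m)\sim a^\kappa$.

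Take any subsequence along which $Y_i/i$ converges in law, to $Y$ say. Set $\Phi(0)=0$ and $\Phi(1)=\infty$. Whenever $y_i/i\to u\in[0,1]$, we have $\liminf i^{-\kappa}V_i(y_i)\ge\Phi(u)^\kappa$. By Lemma 2 and Fatou's lemma, the variable $X=\Phi(Y)/w$ satisfies $EX^\alpha\le1$ and $EX^{-\lambda}\le1$.

The weighted AM–GM inequality gives $\lambda X^\alpha+\alpha X^{-\lambda}\ge\alpha+\lambda$, with equality only at $X=1$. Hence $X=1$ almost surely. □

*Proof of Theorem 2.* Fix $w>0$. The limit law of $P_i/(i+1)$ has no atoms. So, by (3) and Lemma 3, the events $\{A(i)/i\le w\}$ and $\{\Phi(P_i/(i+1))\le w\}$ have a symmetric difference of probability $o(1)$.

Apply this to $w=\varepsilon,2\varepsilon,\dots,N\varepsilon$. The two variables then differ by more than $\varepsilon$ with probability at most $\Pr(W>N\varepsilon)+o(1)$. Let $N\to\infty$. □

## C Proof of Lemma 1

Let $I_l$ indicate that $\sigma$ ranks $l$ before $j$. Let $\xi'_1,\dots,\xi'_n$ be the variables of Definition 1 for the center $\pi'$.

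Items outside $\{i,\dots,j\}$ have the same predecessors in both centers, so their terms do not change. An item $l$ with $i\le l<j$ moves to position $l+1$ and gains the predecessor $j$. Thus $\xi'_{l+1}=(r_l+I_l)/l$, and
$$\xi_l-\xi'_{l+1}=(\xi_l-I_l)/l.\tag{5}$$
The term of item $j$ changes from $\xi_j$ to $\xi'_i$. Therefore
$$\ln\ell(\sigma)=\alpha\ln\frac ji-\theta\sum_{l=i}^{j-1}\frac{I_l}l+\theta(\xi_j-\xi'_i)+M,\qquad M=\theta\sum_{l=i}^{j-1}\frac{\xi_l}l-\alpha\ln\frac ji.\tag{6}$$

Under $\Pr_\pi$ the $\xi_l\in[0,1]$ are independent. By (2) and the identity $F'=\gamma+\theta F$,
$$E\xi_l=\int_0^1F(u)\,du+O(1/l)=\alpha/\theta+O(1/l).$$
So $M$ has mean $O(1/i)$ and variance $O(1/i)$. Under $\Pr_{\pi'}$, equation (5) lets us replace each $\xi_l$ in $M$ by $\xi'_{l+1}$ at a total cost of $O(1/i)$, and the same argument applies. Under both laws,
$$EM^2\le C/i.\tag{7}$$

Since $0\le\sum_{l=i}^{j-1}I_l/l\le1+\ln(j/i)$ and $\theta-\alpha=\lambda$, equation (6) gives
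$$-\lambda\ln(j/i)-2\theta+M\le\ln\ell(\sigma)\le\alpha\ln(j/i)+\theta+M .$$
The lemma follows from (7) and Markov's inequality. □

## D Proof of Theorem 3

For $s>0$, let $\Lambda(s)=\sum_{j=1}^n\min\{1,(s/j)^{T\alpha}\}$. In all three cases, the claimed order is that of $\Lambda(k)$.

**Upper bound.** Suppose events $\mathcal E_1,\dots,\mathcal E_n$ satisfy $\Pr(\bigcap_{j\in J}\mathcal E_j)\le\prod_{j\in J}\mu_j$ for every $J$. A union bound over sets of size $K$ gives
$$\Pr(\text{at least }K\text{ of them occur})\le\frac{(\sum_j\mu_j)^K}{K!}\le\Big(\frac{e\sum_j\mu_j}K\Big)^K.\tag{8}$$

Let $\mathcal E_j$ be the event that $A_t(j)\le T^{1/\alpha}s$ for all $t$. Apply Theorem 1(a) in each sample to the members of $J$ that exceed $s$. This shows that we may take $\mu_j=C\min\{1,(s/j)^{T\alpha}\}$.

If $A_t(i)\le s$ for all $t$, the rank sum of $i$ is at most $Ts^\alpha n^\gamma$. Then $\mathcal E_j$ holds for every $j$ that precedes $i$ in $\pi_{Rank}$. By Theorem 1(b) and (8),
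$$\Pr(\pi_{Rank}(i)>K)\le C(i/s)^\lambda+(C\Lambda(s)/K)^K.\tag{9}$$
Take $s=Bk$, with the constant $B\ge1$ so large that the first term is at most $(1-\rho)/2$ for all $i\le k$. Since $\Lambda(Bk)\le B^{T\alpha}\Lambda(k)$, some $K=O(\Lambda(k))$ makes the second term at most $(1-\rho)/2$ as well.

**Symmetrization.** Given any algorithm, relabel the items uniformly at random, run it, and undo the relabeling. The worst-case recall does not decrease. The probability $h_i$ of listing the $i$-th item of the center is now the same for all centers. The recall is $\frac1k\sum_{i\le k}h_i$, and $\sum_ih_i\le K$.

For $i<j$, let $L_{ij}=\prod_t\ell(\sigma^t)$, with $\pi'$ and $\ell$ as in Lemma 1. Put $L_{jj}=1$. Then
$$h_i=\Pr\nolimits_{\pi'}(j\in\mathcal L)=E_\pi\big[L_{ij}\mathbf 1[j\in\mathcal L]\big].\tag{10}$$

**Lower bound.** Suppose the recall is at least $\rho$. Then some $i$ with $\rho k/2\le i\le k$ has $h_i\ge\rho/2$. Let $j>k$. By Lemma 1, $L_{ij}\le C(j/i)^{T\alpha}$ except on an event of $\Pr_{\pi'}$-probability at most $\rho/4$. So (10) gives
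$$\rho/2\le h_i\le\rho/4+C(j/i)^{T\alpha}h_j .$$
Hence $h_j\ge c(k/j)^{T\alpha}$ for all $j>k$, and $K\ge\rho k+\sum_{j>k}h_j\ge c\Lambda(k)$. □

Corollary 1 is the case $k=1$.

## E Proof of Theorem 4

**Part (a).** The algorithm is equivalent to sorting by
$$S(v)=\Big(\frac{\prod_tA_t(v)}{(\max_tA_t(v))^\eta}\Big)^{1/(T-\eta)}.$$
This function of $(A_t(v))_t$ is nondecreasing in each coordinate and homogeneous of degree one.

We first bound its upper tail. By Theorem 1(b), $\ln(A_t(i)/i)$ is stochastically dominated by $C+X_t$, where the $X_t$ are independent exponential variables of rate $\lambda$. By memorylessness (Rényi's representation), the successive gaps between $0$ and the sorted $X_t$ are independent exponentials $D_T,\dots,D_1$, where $D_t$ has rate $t\lambda$. So $\ln(S(i)/i)$ is dominated by
$$C+\frac{\sum_tX_t-\eta\max_tX_t}{T-\eta}=C+D_T+D',\qquad D'=\sum_{t<T}\frac{t-\eta}{T-\eta}D_t .$$
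For $t<T$ we have $(t-\eta)/(T-\eta)<t/T$, so $Ee^{T\lambda D'}<\infty$. Conditioning on $D'$ gives
$$\Pr(S(i)>s)\le C(i/s)^{T\lambda}.\tag{11}$$

Next we count the items with a small score. Fix $b<\alpha$ with $\nu=(T-\eta)b>1$, and put $Q_t(j)=\max\{1,j/A_t(j)\}$. Then $(j/S(j))^\nu\le\prod_tQ_t(j)^b$, and
$$Q_t(j)^b\le e^b+\sum_{d\ge1}e^{b(d+1)}\mathbf 1[A_t(j)\le je^{-d}].$$
Expand the product of these bounds over $j\in J$ and apply Theorem 1(a) to each term. Since $b<\alpha$, we get $E\prod_{j\in J}Q_t(j)^b\le C^{|J|}$. Now use independence of the samples and Markov's inequality for the members of $J$ that exceed $s$:
$$\Pr(S(j)\le s\text{ for all }j\in J)\le\prod_{j\in J}C\min\{1,(s/j)^\nu\}.$$

Since $\nu>1$, we have $\sum_j\min\{1,(s/j)^\nu\}\le Cs$ for all $s>0$. Take $s=cK$ with $c$ small. By (8) and (11),
$$\Pr(\pi_{Prod}(i)>K)\le C(i/K)^{T\lambda}+e^{-K}\le C'(i/K)^{T\lambda}.$$
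Average over $i\le k$.

**Part (b).** Symmetrize the algorithm, and assume $3K\le n$. Since $\sum_jh_j\le K$, some $j\in(K,3K]$ has $h_j\le1/2$. For each $i\le k$, Lemma 1 gives $L_{ij}\ge c(i/j)^{T\lambda}$ with $\Pr_\pi$-probability at least $3/4$. Therefore
$$1-h_i=E_\pi\big[L_{ij}\mathbf 1[j\notin\mathcal L]\big]\ge\tfrac c4(i/j)^{T\lambda}.$$
Average over $i\le k$.

**Part (c).** The upper bound is (9) with $s=cK$, because $\Lambda(s)\le Cs$ when $T\alpha>1$.

For the lower bound, fix $i\le k$ and let $j=BK$, where $B\ge3$ is an integer chosen below. We take $c_0=1/B$. Let $\pi'$ be as in Lemma 1. Draw $\sigma^1$ with center $\pi$ and the other samples with center $\pi'$. For a large constant $B_1$, and then a large constant $B$, each of the following has probability at least $0.9$.

1. At least $K$ of the items $1,\dots,2K$ have $A_t\le B_1K$ for all $t$. These items occupy positions at most $3K$ in both centers, so this follows from Theorem 1(b) and Markov's inequality.
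2. $A_1(j)>T^{1/\alpha}B_1K$, by Theorem 1(a).
3. $\ell(\sigma^1)\ge c(i/j)^\lambda$, by Lemma 1.

The first two events imply $\pi_{Rank}(j)>K$. Now change the center of $\sigma^1$ to $\pi'$, which multiplies probabilities by $\ell(\sigma^1)$. It follows that item $j=\pi'_i$ is missed with probability at least $0.7c(i/j)^\lambda$. The algorithm is symmetric, so this is a lower bound on $1-h_i$. Average over $i\le k$. □

## F Proof of Theorem 5

If $T\alpha\le1$, then $\Lambda(k)/k\to\infty$, and the claim follows from Theorem 3.

Assume $T\alpha>1$. By (4), both $G(w)$ and $\Pr(W\le w)=F(G(w))$ are $\Theta(\min\{1,w^\alpha\})$. Hence
$$\int_{(0,s]^T}H_\infty=\int_0^\infty\Pr(xW\le s)^T\,dx=B_*s\tag{12}$$
for a constant $B_*\in(0,\infty)$. Taking $\chi$ to be the indicator of a small cube shows that $\mathcal R(\zeta)>0$. The function $\mathcal R$ is concave, nondecreasing and at most $1$. In particular, it is continuous on $(0,\infty)$.

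Write $\mathbf a(v)=(A_t(v)/k)_{t\le T}$.

**Achieving the limit.** Given $\varepsilon>0$, choose $\chi$ with $\int\chi H_\infty<\zeta$ and $\int\chi H_1>\mathcal R(\zeta)-\varepsilon$. By (12) and $H_1\le H_\infty$, we may take $\chi$ continuous with compact support. Select each item $v$ independently with probability $\chi(\mathbf a(v))$. Output the selected items if there are at most $K$ of them, and otherwise output nothing.

Define $\tilde{\mathbf a}(i)$ by replacing $A_t(i)$ with $i\Phi(P_i^t/(i+1))$, where $P_i^t$ is the insertion position of $i$ in $\sigma^t$. These vectors are independent for different $i$. For fixed $x>0$ and $i=\lceil xk\rceil$, Theorem 2 gives
$$E|\chi(\mathbf a(i))-\chi(\tilde{\mathbf a}(i))|\to0,\qquad E\chi(\tilde{\mathbf a}(i))\to\int\chi f_x .$$
Both $E\chi(\mathbf a(i))$ and $E\chi(\tilde{\mathbf a}(i))$ are at most $C\min\{1,x^{-T\alpha}\}$. The first bound is Theorem 1(a), and the second follows from $\Pr(P_i\le(i+1)G(w))\le CG(w)$.

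By dominated convergence in $x$, the quantities $k^{-1}\sum_i\chi(\mathbf a(i))$ and $k^{-1}\sum_i\chi(\tilde{\mathbf a}(i))$ differ by $o(1)$ in $L^1$. The latter has mean $\int\chi H_\infty+o(1)$ and variance $O(1/k)$. The selection coins contribute a further variance $O(1/k)$. So fewer than $K$ items are selected with probability tending to $1$, and the recall tends to $\int\chi H_1$.

**Optimality.** Fix $0<\delta<1<R$, and let $j=\lceil Rk\rceil$.

**Lemma 4.** *For fixed $x\in[\delta,R)$ and $i=\lceil xk\rceil$,*
$$E_\pi\Big|L_{ij}-\frac{f_x(\mathbf a(j))}{f_R(\mathbf a(j))}\Big|\to0 .$$
*Both terms are bounded, uniformly in $x$ and $k$.*

*Proof.* It suffices to treat one sample. Put $a=A(j)/k$ and $u(y)=G(a/y)$. The definition of $\Phi$ gives $yu'=F(u)-u$, and so
$$y\frac d{dy}\ln(u-F(u))=F'(u)-1=\theta F(u)-\alpha .$$
By (1),
$$\ln\frac{f_x(a)}{f_R(a)}=\alpha\ln\frac Rx-\theta\int_x^R\frac{F(u(y))}y\,dy+\theta\big(u(x)-u(R)\big).\tag{13}$$
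Both (6) and (13) are bounded by constants depending on $\delta$ and $R$. It remains to show that their difference tends to $0$ in probability.

For fixed $s,y>0$, Lemma 3 gives
$$k^{-1}Y_{\lfloor yk\rfloor}\big(\lfloor(sk)^\alpha n^\gamma\rfloor\big)\to y\,G(s/y)$$
in probability. The left side is nondecreasing in $s$ and $y$, and the limit is continuous. So the convergence is uniform on compact subsets of $(0,\infty)^2$. By Theorem 2, $a$ is tight in $(0,\infty)$, and we may substitute $s=a$.

For $l<j$, let $N_l=Y_l(\sigma(j))$, the number of items of $[l]$ ranked before $j$. We have shown that $N_l/l=u(l/k)+o_P(1)$, uniformly for $i-1\le l<j$. Since $I_l=N_l-N_{l-1}$, summation by parts gives
$$\sum_{l=i}^{j-1}\frac{I_l}l=u(R)-u(x)+\int_x^R\frac{u(y)}y\,dy+o_P(1)=\int_x^R\frac{F(u(y))}y\,dy+o_P(1).$$
Moreover,
$$\xi_j-\xi'_i=\frac{N_{i-1}}{i-1}-\frac{N_{j-1}}{j-1}=u(x)-u(R)+o_P(1),$$
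and $M=o_P(1)$ by (7). Substituting into (6) gives (13), up to $o_P(1)$. □

Let $\tau\ge0$ be a supergradient of $\mathcal R$ at $\zeta$. Whenever $\int\chi H_\infty<\infty$, we have $\int\chi(H_1-\tau H_\infty)\le\mathcal R(\zeta)-\tau\zeta$. Take $\chi$ to be the indicator of $\{H_1>\tau H_\infty\}\cap(0,s]^T$ and let $s\to\infty$. This gives
$$\int(H_1-\tau H_\infty)_+\le\mathcal R(\zeta)-\tau\zeta.\tag{14}$$

For any symmetrized algorithm, (10) and $\sum_ih_i\le K$ give
$$\begin{aligned}\frac1k\sum_{i\le k}h_i-\tau\frac Kk&\le\delta+\int_\delta^R(\mathbf 1[x\le1]-\tau)\,h_{\lceil xk\rceil}\,dx\\&\le\delta+E_\pi\Big(\int_\delta^R(\mathbf 1[x\le1]-\tau)\,L_{\lceil xk\rceil,j}\,dx\Big)_+ .\end{aligned}$$
The last expression does not depend on the algorithm. By Theorem 2, $\mathbf a(j)$ converges in law to the distribution with density $f_R$. By (13), the ratios $f_x/f_R$ are bounded and continuous. So Lemma 4 shows that the expression converges to
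$$\delta+\int\Big(\int_\delta^R(\mathbf 1[x\le1]-\tau)f_x(\mathbf a)\,dx\Big)_+d\mathbf a .$$
The integrand is dominated by the probability density $H_1$. Let $\delta\to0$ and $R\to\infty$, and apply (14). We obtain $\limsup\mathrm{Rec}(n,k,K)\le\mathcal R(\zeta)$. □

## G Proof of Corollary 2

All constants here are uniform for $\theta$ near its critical value. By (1) and (4),
$$f_1(w)=\gamma\alpha\,w^{\alpha-1}\omega(w),$$
where $\omega(w)=1+O(w^\alpha)$ for $w\le1$ and $\omega(w)=O(w^{-\theta})$ for $w\ge1$. Hence
$$f_x(\mathbf a)=g(\mathbf a)\,x^{-1-\Delta}\prod_t\omega(a_t/x),\qquad g(\mathbf a)=\prod_t\gamma\alpha\,a_t^{\alpha-1}.$$

Put $\bar a=\max_ta_t$. The product of the $\omega$ factors is $1+O((\bar a/x)^\alpha)$ for $x>\bar a$, and $O((x/\bar a)^\theta)$ for $x\le\bar a$. Replacing it by $\mathbf 1[x>\bar a]$ therefore changes $H_1$ and $H_\infty$ by $O(g(\mathbf a)\bar a^{-\Delta})$. Thus
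$$H_\infty=g(\mathbf a)\,\bar a^{-\Delta}\Big(\frac1\Delta+O(1)\Big),\qquad H_1=g(\mathbf a)\,\bar a^{-\Delta}\Big(\frac{(1-\bar a^\Delta)_+}\Delta+O(1)\Big).$$
It follows that $H_1/H_\infty=(1-\bar a^\Delta)_++O(\Delta)$, uniformly in $\mathbf a$.

By (12), the image of the measure $H_\infty\,d\mathbf a$ under $\mathbf a\mapsto\bar a$ is $B_*\,ds$, and $B_*=\Theta(1/\Delta)$. The function $(1-s^\Delta)_+$ is nonincreasing. So $\chi=\mathbf 1[\bar a\le1/B_*]$ is optimal for $\zeta=1$ up to an error $O(\Delta)$. Therefore
$$\mathcal R(1)=B_*\int_0^{1/B_*}(1-s^\Delta)\,ds+O(\Delta)=1-\frac{B_*^{-\Delta}}{1+\Delta}+O(\Delta)=\Delta\ln\frac1\Delta+O(\Delta).\qquad\square$$
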